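# Treewidth and Lipschitzian Selections in Uniform Approximation under Convex Constraints

Claude

*Autonomous unpublished manuscript*

Near-best approximation on $n$ points in a weighted uniform norm is studied for sets defined by arbitrary closed convex constraints. Suppose that the graph joining points which occur in a common constraint has treewidth at most $k$, where $1\le k<n$. For $0<\varepsilon\le1$, an approximation operator is constructed whose error is at most $1+\varepsilon$ times the least possible and whose Lipschitz constant is $O(\varepsilon^{-1}\sqrt{k\log n}\,\log(2n/k))$, whatever the constraints and the weight. For fixed $\varepsilon$, this bound is shown to be optimal to within a factor $O(\sqrt{\log n})$. For vector-valued functions with about $\log n$ components, the square root of the treewidth is shown to be the worst-case order on every individual graph, up to powers of $\log n$. Neither convexity nor the condition $\varepsilon>0$ can be omitted.

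## 1. INTRODUCTION

An approximation from a constrained class should be close to the given function, and it should change little when that function is perturbed. Ubhaya [18] studied the second requirement for cones defined by inequalities such as $g(s)\le\sum q(t)g(t)$ with $q\ge0$. These cones are closed under pointwise suprema, and his selection is a greatest minorant. Most constraints do not have this property. It fails for a sign condition on third differences, for supermodularity, and for a prescribed mean. In this article we allow all convex constraints on a finite set. We show that stability is controlled, up to logarithmic factors, by the pattern in which the constraints overlap.

Let $S$ be a set of $n\ge2$ points and $w$ a positive function on $S$. Let $B$ be the space $\mathbb R^S$ with norm $\|f\|=\max\{w(s)|f(s)|:s\in S\}$. A *convex system* consists of a family $\mathcal A$ of nonempty subsets of $S$ and a closed convex set $C_A\subset\mathbb R^A$ for each $A\in\mathcal A$. Several constraints on the same $A$ are merged by intersection. The system defines the set

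$$K=\{g\in B: g|_A\in C_A\text{ for all }A\in\mathcal A\},\tag{1.1}$$

which is always assumed nonempty. Write $d(f)=d(f,K)$ for the distance from $f$ to $K$. An *$\varepsilon$-selection* is an operator $T:B\to K$ with

$$\|f-Tf\|\le(1+\varepsilon)\,d(f),\qquad f\in B.$$

Every $\varepsilon$-selection is a retraction onto $K$.

The *graph of the system* has vertex set $S$, two points being adjacent when they lie in a common $A\in\mathcal A$. A tree decomposition of a graph is a family of vertex sets, called bags, indexed by a tree, such that every vertex and every edge lies in a bag and the bags containing any given vertex form a subtree. The *treewidth* is the least $k$ for which there is a tree decomposition with bags of at most $k+1$ vertices. For instance, constraints on $k+1$ consecutive points of a line give treewidth at most $k$. The letters $c$ and $C$ denote positive absolute constants.

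In Sections 2 and 3 we prove that every convex system of treewidth at most $k$, $1\le k<n$, has, for every weight and every $0<\varepsilon\le1$, an $\varepsilon$-selection with Lipschitz constant at most

$$C\varepsilon^{-1}\sqrt{k\log n}\,\log(2n/k).\tag{1.2}$$

In Section 4 we give, for all such $k$ and $n$, a linear system for which every retraction has Lipschitz constant at least

$$c\sqrt k\,\log(2n/k).\tag{1.3}$$

We also show that on any prescribed graph with $n$ vertices and treewidth $k\ge2$, the worst-case constant of a $1$-selection for functions with about $\log n$ components lies between $c\sqrt{k/\log n}$ and $C\sqrt k\log^2n$. Section 5 contains applications and examples showing that the hypotheses are needed. In Section 6 we show that points occurring only in constraints closed under maxima may be eliminated before the treewidth is computed.

Three limitations should be stated. All results concern finite $S$. The factor $\sqrt{\log n}$ between (1.2) and (1.3) remains open. We also do not decide whether logarithms are needed for constraints on consecutive points of a line.

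Lipschitzian selections for subspaces are studied in [2], and continuous $\varepsilon$-selections in [17]. For polyhedral $K$, Finzel and Li [6] obtained Lipschitzian selections of best approximations, with constants depending on $K$. For arbitrary convex $K$, least squares gives a retraction with constant $\sqrt n$, the order of the Kadec–Snobar bound [9], but it is not in general near-best in the uniform norm. Constants independent of $n$ are known under special hypotheses: order structure [12, 18], inequalities in two variables [14], and unweighted higher-order monotone splines [11]. The bound (1.2) uses no property of the constraints other than convexity and their graph.

Several ingredients come from the theory of algorithms. Sampling from an exponential density to gain stability is the mechanism of McSherry and Talwar [13], and error bounds like Lemma 2.1 appear in [10]. Gopi, Lee, and Liu [8] obtained a square root dependence on dimension for a regularized form of this mechanism. Trees of logarithmic depth are used for a related purpose in [4]. The closest precedent is the work of Gima, Kumabe, and Yoshida [7], who obtained polylogarithmic Lipschitz constants, in an $\ell_1$ sense, for discrete optimization on graphs of bounded treewidth.

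## 2. RANDOM MINIMIZERS OF CONVEX FUNCTIONS

The minimizer of a convex function may be very sensitive to a parameter. In this section we show that a random near-minimizer is not. Expectation is denoted by $\mathbf E$.

LEMMA 2.1. *Let $\varphi$ be a finite convex function on $\mathbb R^m$ tending to infinity at infinity, and let $\beta>0$. If $y$ has density proportional to $e^{-\beta\varphi}$, then*

$$\mathbf E\exp\big(\beta(\varphi(y)-\min\varphi)/2\big)\le2^m.$$

*Proof.* We may assume that $\min\varphi=\varphi(0)=0$. Since $\varphi$ grows at least linearly, the integrals below are finite. Convexity gives $\varphi(y/2)\le\varphi(y)/2$. Hence

$$\int e^{-\beta\varphi(y)/2}\,dy\le\int e^{-\beta\varphi(y/2)}\,dy=2^m\int e^{-\beta\varphi(y)}\,dy,$$

which is the assertion. ∎

The next lemma requires smoothness in the parameter only. This is why the constraints will not enter our estimates.

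LEMMA 2.2. *Let $\Phi$ be a finite convex function on $B\times\mathbb R^m$ such that each $\Phi(f,\cdot)$ tends to infinity at infinity. Suppose that for all $f,h,y$,*

$$\tfrac12\big(\Phi(f,y)+\Phi(h,y)\big)\le\Phi\big(\tfrac{f+h}2,y\big)+\tfrac\lambda8\|f-h\|^2.\tag{2.1}$$

*Let $p_f$ be the probability density proportional to $e^{-\beta\Phi(f,\cdot)}$. Then*

$$\int\sqrt{p_fp_h}\ \ge\ \exp\big(-\beta\lambda\|f-h\|^2/8\big).$$

*Proof.* Put $I(f)=\int e^{-\beta\Phi(f,y)}dy$. By (2.1),

$$\int\sqrt{p_fp_h}\ \ge\ e^{-\beta\lambda\|f-h\|^2/8}\,\frac{I((f+h)/2)}{\sqrt{I(f)I(h)}}.$$

Prékopa's theorem [15] states that integrating a log-concave function over some of its variables yields a log-concave function. Thus $I$ is log-concave, and the last quotient is at least $1$. ∎

LEMMA 2.3. *Let $p=\prod_ip_i(y_i\mid y_1,\dots,y_{i-1})$ and $p'=\prod_ip_i'(y_i\mid y_1,\dots,y_{i-1})$ be products of at most $D$ conditional densities. Suppose that $\int\sqrt{p_ip_i'}\,dy_i\ge e^{-a}$ for all $i$ and all $y_1,\dots,y_{i-1}$. If $\psi$ is square integrable for $p$ and $p'$, then*

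$$\Big|\int\psi p-\int\psi p'\Big|\le\sqrt{2Da}\,\Big[\Big(\int\psi^2p\Big)^{1/2}+\Big(\int\psi^2p'\Big)^{1/2}\Big].$$

*Proof.* Integrating from the last variable to the first gives $\int\sqrt{pp'}\ge e^{-Da}$. Therefore

$$\int(\sqrt p-\sqrt{p'})^2\le2(1-e^{-Da})\le2Da.$$

Now write $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and apply the Cauchy–Schwarz inequality. ∎

## 3. LIPSCHITZIAN SELECTIONS IN UNIFORM APPROXIMATION

Throughout this section, $K$ is defined by a convex system of treewidth at most $k$, where $1\le k<n$. We put

$$D=1+\Big\lceil\log_2\frac n{k+1}\Big\rceil,\qquad\Gamma=D\sqrt{2(k+1)\log2n}.$$

THEOREM 3.1 (Lipschitzian selections for convex systems). *For every weight $w$ and every $0<\varepsilon\le1$, there is an $\varepsilon$-selection $T:B\to K$ such that*

$$\|Tf-Th\|\le12\,\Gamma\varepsilon^{-1}\|f-h\|,\qquad f,h\in B.$$

This implies (1.2). We begin with a version in which the error is additive.

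PROPOSITION 3.1. *For each $\tau>0$ there is an operator $T_\tau:B\to K$ such that, for all $f,h\in B$ and $\delta=\|f-h\|$,*

$$\|f-T_\tau f\|\le d(f)+2\tau,\tag{3.1}$$

$$\|T_\tau f-T_\tau h\|\le\frac{\Gamma\delta}{2\tau}\big(d(f)+d(h)+6\tau+\delta\big).\tag{3.2}$$

*Proof.* Multiplying each coordinate by its weight changes neither convexity nor the graph, so we assume $w=1$. We shall choose a random function, at most $k+1$ values at a time, and take its mean.

*Step 1: a tree of separators.* In a graph of treewidth at most $k$, every vertex set $V$ contains a set $Z$ of at most $k+1$ points such that each component of the graph induced on $V\setminus Z$ has at most $|V|/2$ points [16].

We define a rooted tree whose nodes are subsets of $S$. The root is $S$. If a node $V$ has at most $k+1$ points, let $Z_V=V$. Otherwise let $Z_V$ be a nonempty set $Z$ as above. The children of $V$ are the components of $V\setminus Z_V$. The tree has at most $D$ generations, and the sets $Z_V$ partition $S$.

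Let $\hat V$ be the union of the sets $Z_W$ over the proper ancestors $W$ of $V$. Then

$$A\in\mathcal A,\quad A\cap V\ne\emptyset\quad\Longrightarrow\quad A\subset V\cup\hat V.\tag{3.3}$$

This holds at the root. It passes from $V$ to its children because the points of $A$ in $V\setminus Z_V$ are mutually adjacent, and so lie in one component.

*Step 2: the costs.* Fix $M>0$ and put

$$\lambda=\frac{\log2n}\tau,\qquad\beta=\frac{2(k+1)D}\tau.$$

Let $\rho_A(g)$ be the uniform distance from $g|_A$ to $C_A$. For each node $V$ define

$$N_V(u)=\frac1\lambda\log\sum_{s\in V}\big(e^{\lambda u(s)}+e^{-\lambda u(s)}\big),\qquad J_V(f,g)=N_V(g-f)+M\sum_{A\cap V\ne\emptyset}\rho_A(g).$$

We have

$$\max_{s\in V}|u(s)|\le N_V(u)\le\max_{s\in V}|u(s)|+\tau.\tag{3.4}$$

The second derivative of $N_V$ in a direction $v$ is $\lambda$ times the variance of the numbers $\pm v(s)$ under a probability vector. It therefore lies in $[0,\lambda\|v\|^2]$. Hence $J_V$ is jointly convex and satisfies (2.1) in $f$ for each fixed $g$.

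By (3.3), $J_V$ depends on $g$ only through its values on $V\cup\hat V$. For $x\in\mathbb R^{\hat V}$ and $y\in\mathbb R^{Z_V}$ let

$$\Phi_V(f,x,y)=\min\{J_V(f,g):g|_{\hat V}=x,\ g|_{Z_V}=y\}.$$

By (3.4) the minimum is attained, and $\Phi_V\to\infty$ as $y\to\infty$. The function $\Phi_V$ is finite and jointly convex, hence continuous. For fixed $x$ it satisfies (2.1), as one sees by using a minimizing $g$ for $(f+h)/2$ as a competitor for both $f$ and $h$.

Let $V'$ be a child of $V$. Then $\hat{V'}=\hat V\cup Z_V$ and $J_{V'}\le J_V$. Consequently

$$\min_{y'}\Phi_{V'}(f,(x,y),y')\le\Phi_V(f,x,y).\tag{3.5}$$

At the root there is no variable $x$. Taking for $g$ a best approximation to $f$, we get

$$\min_y\Phi_S(f,y)\le d(f)+\tau.\tag{3.6}$$

*Step 3: the random function.* We construct a random element $\xi=\xi^f$ of $B$, starting at the root. Given the values already chosen, we choose $\xi|_{Z_V}$ with density proportional to $\exp(-\beta\Phi_V(f,\xi|_{\hat V},\cdot))$. Put

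$$\phi_V=\Phi_V(f,\xi|_{\hat V},\xi|_{Z_V}),\qquad r_V=\phi_V-\min_y\Phi_V(f,\xi|_{\hat V},y).$$

Let $R_V$ be the sum of $r_W$ over $V$ and its ancestors. By (3.5) and (3.6),

$$\phi_V\le d(f)+\tau+R_V.\tag{3.7}$$

Lemma 2.1, applied conditionally at each of these nodes, gives $\mathbf Ee^{\beta R_V/2}\le2^{(k+1)D}$. By Jensen's inequality and the choice of $\beta$, we have $\mathbf Ee^{R_V/\tau}\le2$. Hence

$$\mathbf ER_V\le\tau,\qquad\mathbf ER_V^2\le2\tau^2.\tag{3.8}$$

If $s\in Z_V$, then $|\xi(s)-f(s)|\le\phi_V$ by (3.4). It follows that

$$\mathbf E|\xi(s)-f(s)|\le d(f)+2\tau,\qquad\big(\mathbf E|\xi(s)-f(s)|^2\big)^{1/2}\le d(f)+3\tau.\tag{3.9}$$

Define $T^Mf=\mathbf E\xi^f$. By (3.9), $T^M$ satisfies (3.1).

*Step 4: dependence on $f$.* Let $s\in Z_V$. The density of $\xi^f$ on $\hat V\cup Z_V$ is a product of at most $D$ conditional densities. By Lemma 2.2, the products for $f$ and $h$ satisfy the hypothesis of Lemma 2.3 with $a=\beta\lambda\delta^2/8$. For this value,

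$$\sqrt{2Da}=\frac{\Gamma\delta}{2\tau}.$$

Apply Lemma 2.3 to $\psi(g)=g(s)-f(s)$. By (3.9), the two square roots in its conclusion are at most $d(f)+3\tau$ and $d(h)+3\tau+\delta$. Thus $T^M$ satisfies (3.2).

*Step 5: the constraints.* Given $A\in\mathcal A$, take a node $V$ of the latest generation that meets $A$. No child of $V$ meets $A$, so $A\subset\hat V\cup Z_V$ by (3.3). Hence $M\rho_A(\xi)\le\phi_V$. Since $\rho_A$ is convex, (3.7) and (3.8) give

$$\rho_A(T^Mf)\le(d(f)+2\tau)/M.\tag{3.10}$$

The bounds (3.1) and (3.2) do not involve $M$. By the Arzelà–Ascoli theorem, $T^M$ converges pointwise along some sequence $M\to\infty$. The limit $T_\tau$ satisfies (3.1) and (3.2), and by (3.10) its values lie in $K$. ∎

*Proof of Theorem 3.1.* For each integer $j$ let $\tau_j=\varepsilon2^{j-1}$ and $T_j=T_{\tau_j}$. Put $Tf=f$ for $f\in K$. If $d(f)=2^j(1+\theta)$ with $0\le\theta\le1$, put

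$$Tf=(1-\theta)T_jf+\theta T_{j+1}f.$$

The two definitions agree when $d(f)$ is a power of $2$. By convexity $Tf\in K$. By (3.1),

$$\|f-Tf\|\le d(f)+\varepsilon2^j(1+\theta)=(1+\varepsilon)d(f).$$

Suppose that $f$ and $h$ lie in the shell $2^j\le d\le2^{j+1}$ and that $\delta=\|f-h\|\le\tau_j$. For $i=j,j+1$, (3.2) gives $\|T_if-T_ih\|\le8\Gamma\delta/\varepsilon$. The two values of $\theta$ differ by at most $2^{-j}\delta$, and (3.1) gives $\|T_jf-T_{j+1}f\|\le7\cdot2^j$. Since $\Gamma\ge2$,

$$\|Tf-Th\|\le(8\Gamma/\varepsilon+7)\delta\le12\Gamma\delta/\varepsilon.$$

Now let $f,h$ be arbitrary. Suppose first that the segment joining them misses $K$. Then $d$ is positive and convex on it, so the segment splits into finitely many pieces of the kind just treated, and the estimate follows by addition. If the segment meets $K$, then $d(f)+d(h)\le\delta$, and so $\|Tf-Th\|\le2d(f)+\delta+2d(h)\le3\delta$. ∎

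## 4. DUALITY AND LOWER BOUNDS

In this section $K$ is a subspace, and the lower bounds hold for every retraction onto it. We use a theorem of Lindenstrauss [12] (see also [1, Chapter 7]): if a subspace of a finite-dimensional normed space is the range of a retraction with Lipschitz constant $L$, then it is the range of a linear projection of norm at most $L$. We combine this with the usual trace duality.

LEMMA 4.1. *Let $K$ be a subspace of $B$. Let $w=1$ on $I\subset S$, and let $Y=K|_I$. Suppose that there is a linear extension operator $E:\mathbb R^I\to B$ of norm one with $EY\subset K$. If $Q$ is a nonzero matrix with $QY\subset Y$, then every retraction onto $K$ has Lipschitz constant at least*

$$\gamma(Y,Q)=\frac{\operatorname{tr}(Q|_Y)}{|I|\max_{s,t}|Q_{st}|}.$$

*Proof.* If $T$ is a retraction with constant $L$, then $f\mapsto(TEf)|_I$ is a retraction onto $Y$ with constant $L$. Hence there is a projection $P$ onto $Y$ whose absolute row sums are at most $L$. Then

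$$\operatorname{tr}(Q|_Y)=\operatorname{tr}(QP)=\sum_{s,t}Q_{ts}P_{st}\le L|I|\max|Q_{st}|.\qquad∎$$

Both the numerator and the denominator of $\gamma$ are multiplicative under tensor products. We need two pairs $(Y,Q)$.

For the first, let $m$ be a power of $2$ and let $H$ be the normalized Walsh–Hadamard matrix of order $m$. Its entries are $\pm m^{-1/2}$, and $H^2$ is the identity. Let $Y_1=\{(u,Hu):u\in\mathbb R^m\}$ and $Q_1(u,v)=(Hv,Hu)$. Then $Q_1$ is the identity on $Y_1$, so

$$\gamma(Y_1,Q_1)=\sqrt m/2.\tag{4.1}$$

The second subspace is spanned by alternate levels of the Haar system. Such subspaces are known to be badly complemented; see [3], where they arise from diamond graphs. Let $\ell\ge1$ and $\Omega=\{-1,1\}^{2\ell}$. Let $\mathcal H_j$ be the space of functions of the form $a(\omega_1,\dots,\omega_{j-1})\omega_j$ on $\Omega$, and let $\Delta_j$ be the orthogonal projection onto it. Put

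$$Y_2=\mathcal H_1\oplus\mathcal H_3\oplus\dots\oplus\mathcal H_{2\ell-1},\qquad Q_2=\sum_{j=1}^{2\ell}(-1)^{j-1}2^{1-j}\Delta_j.$$

Since $\dim\mathcal H_j=2^{j-1}$, the trace of $Q_2$ on $Y_2$ is $\ell$.

The $(\omega,\omega')$ entry of $|\Omega|2^{1-j}\Delta_j$ is $\omega_j\omega_j'$ if $\omega$ and $\omega'$ agree before place $j$, and is $0$ otherwise. Thus $Q_2$ has zero diagonal. If $\omega$ and $\omega'$ first differ at place $i$, the corresponding entry of $|\Omega|Q_2$ is

$$\sum_{j<i}(-1)^{j-1}-(-1)^{i-1},$$

which is $-1$ or $2$. Hence

$$\gamma(Y_2,Q_2)=\ell/2.\tag{4.2}$$

THEOREM 4.1 (Lower bound for given $k$ and $n$). *Let $1\le k<n$ and $w=1$. There is a system of linear equations on $n$ points, of treewidth at most $k$, such that every retraction onto $K$ has Lipschitz constant at least $c\sqrt k\log(2n/k)$, provided $k\ge2$.*

The restriction $k\ge2$ applies to (1.3) as well. For $k=1$ no such lower bound is claimed.

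*Proof.* Let $m$ be the largest power of $2$ with $3m\le k+1$. Let $\ell\ge0$ be the largest integer with $3m4^\ell\le n$. We use at most $n$ points and require $g=0$ at the remaining ones.

If $\ell=0$, take the equations defining $Y_1$, which involve $2m$ points. By (4.1) the constant is at least $\sqrt m/2$.

Let $\ell\ge1$. To each word $v$ in the letters $\pm$ of length at most $2\ell$, attach an unknown $x_v\in\mathbb R^m$. To each $\omega\in\Omega$ attach a further unknown $x'_\omega\in\mathbb R^m$. This takes fewer than $3m4^\ell$ points. Impose $x_\emptyset=0$ and $x'_\omega=Hx_\omega$. For words of length less than $2\ell$, impose

$$x_v=\tfrac12(x_{v+}+x_{v-})\quad(v\text{ of even length}),\qquad x_v=x_{v+}=x_{v-}\quad(v\text{ of odd length}).$$

The coordinates of the triples $(x_v,x_{v+},x_{v-})$ and of the pairs $(x_\omega,x'_\omega)$ form the bags of a tree decomposition. So the treewidth is at most $3m-1\le k$.

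Let $I$ consist of the coordinates of all $x_\omega$ and $x_\omega'$ with $\omega\in\Omega$. The equations for $(x_v)$ describe a martingale starting at zero whose even-numbered differences vanish. Hence $K|_I=Y_2\otimes Y_1$. Define $E$ by taking $x_v$ to be the mean of the $x_\omega$ over the words $\omega$ beginning with $v$. This operator has norm one and maps $K|_I$ into $K$. By Lemma 4.1, (4.1), and (4.2), the constant is at least $\ell\sqrt m/4$.

Since $m>k/6$ and $\ell+1\ge c\log(2n/k)$, the theorem follows in both cases. ∎

We next fix the graph. Let $G$ have $n$ vertices, and consider functions on it with values in $\mathbb R^q$. These are real functions on $S=V(G)\times\{1,\dots,q\}$. We say that a convex system is *carried by $G$* if each constraint involves only the values at one vertex or at the two ends of one edge. Let $L(G,q)$ be the infimum of those $L$ such that every convex system carried by $G$ has, for every weight on $S$, a $1$-selection with Lipschitz constant $L$.

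THEOREM 4.2 (The order of the constant on every graph). *There is an absolute constant $C_0$ with the following property. If $G$ has $n$ vertices and treewidth $k\ge2$, and $q=\lceil C_0\log n\rceil$, then*

$$c\sqrt{k/\log n}\ \le\ L(G,q)\ \le\ C\sqrt k\,\log^2n.$$

We use the following known consequence of the vertex flow-cut theorem of Feige, Hajiaghayi, and Lee [5]; see [19, Section 3]. A graph of treewidth $k\ge2$ has a nonempty vertex set $W$ and, for each $a,b\in W$, a random path from $a$ to $b$, with this property: when $a$ and $b$ are independent and uniform in $W$, the path contains any given vertex with probability at most $C(\log k)/k$.

*Proof.* A system carried by $G$ has $nq$ points and treewidth at most $(k+1)q-1$. The upper bound therefore follows from Theorem 3.1.

For the lower bound, let $r\ge1$ be the largest integer with $r2^r\le k$, and put $m=2^r$. Then $m\ge ck/\log k$. The fast Walsh transform computes $u_r=Hu_0$ by the equations

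$$u_i(a)=2^{-1/2}\big(u_{i-1}(a^0)+(-1)^{a_i}u_{i-1}(a^1)\big),\qquad1\le i\le r,\quad a\in\{0,1\}^r,\tag{4.3}$$

where $a^b$ is $a$ with its $i$th digit replaced by $b$. Join the variable on the left of each equation to each variable on its right by a *wire*. There are $2mr\le2k$ wires. Each variable is an end of at most four wires, so the wires split into at most seven matchings.

Place the variables independently and uniformly in $W$. Then route the wires independently along the random paths described above. Within one matching the resulting paths are independent, and the expected number through a given vertex is at most $C\log k$. By Chernoff's inequality and a union bound over vertices and matchings, there is an outcome in which at most $C_1\log n$ paths contain any one vertex, with $C_1$ absolute. Fix this outcome.

At each vertex reserve one coordinate for each variable placed there and one for each path containing it. Each variable is an end of a wire, so $C_0=3C_1$ provides enough coordinates. Impose the following equations.

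(i) The coordinates of a wire at consecutive vertices of its path are equal.

(ii) At the end belonging to $u_{i-1}$, the coordinate of the wire equals that variable.

(iii) Equation (4.3) holds at the vertex of $u_i(a)$, with the coordinates of its two wires on the right.

(iv) Unused coordinates vanish.

This system is carried by $G$. If $I$ consists of the coordinates of $u_0$ and $u_r$, then $K|_I=Y_1$. Let $E$ keep these coordinates and compute all others from $u_0$ by the equations. Take $w=1$ on $I$, and take $w$ so small elsewhere that $E$ has norm one. Lemma 4.1 and (4.1) give $L(G,q)\ge\sqrt m/2$. ∎

## 5. APPROXIMATION PROBLEMS

A constraint on many points can often be made local by introducing auxiliary unknowns. These need not appear in the norm.

PROPOSITION 5.1. *Let $K$ and $\Gamma$ be as in Section 3, and let $\emptyset\ne S_0\subset S$. For every weight on $S_0$ and every $0<\varepsilon\le1$, the closure $K_0$ of $K|_{S_0}$ has an $\varepsilon$-selection with Lipschitz constant $12\Gamma/\varepsilon$.*

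*Proof.* Give the points of $S\setminus S_0$ the weight $1/j$, and let $T^{(j)}$ be the corresponding operator of Theorem 3.1. Extend each $f\in\mathbb R^{S_0}$ by zero. The distance of the extension from $K$ tends to $d(f,K_0)$ as $j\to\infty$. The maps $f\mapsto(T^{(j)}f)|_{S_0}$ are pointwise bounded and have Lipschitz constant $12\Gamma/\varepsilon$. A subsequence therefore converges pointwise, and its limit is the required selection. ∎

EXAMPLE 5.1 (Shape constraints in one variable). Let $t_1<\dots<t_n$ and $1\le r<n$. Impose arbitrary closed convex constraints on the blocks $(g(t_i),\dots,g(t_{i+r}))$. They may include any upper and lower bounds on divided differences of orders up to $r$. Convexity of higher order, several simultaneous shape conditions, and convex difference inclusions are all of this form.

Impose also $p\ge0$ global constraints

$$\sum_{i=1}^{n-r}\varphi_{ji}\big(g(t_i),\dots,g(t_{i+r})\big)\le b_j,\qquad1\le j\le p,$$

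where the $\varphi_{ji}$ are finite convex functions. These cover prescribed moments and bounds on total variation or discrete Sobolev norms.

Introduce unknowns $z_{ji}$ with $z_{j0}=0$, $z_{ji}\ge z_{j,i-1}+\varphi_{ji}$, and $z_{j,n-r}\le b_j$. The enlarged system has at most $(p+1)n$ points and treewidth at most $r+2p$. By Proposition 5.1, there is an $\varepsilon$-selection with constant

$$C\varepsilon^{-1}\sqrt{r+p}\,\log^{3/2}\big((p+1)n\big)$$

for $0<\varepsilon\le1$, independently of the nodes, the weight, and the constraints.

EXAMPLE 5.2 (Shape constraints in two variables). Let $S$ be an $N\times N$ grid, and let each convex constraint lie in an $r\times r$ window. Supermodular functions and bivariate distribution functions arise with $r=2$. Listing the points row by row shows that the treewidth is less than $rN$. For fixed $r$, Theorem 3.1 gives a constant of order $\varepsilon^{-1}n^{1/4}\log^{3/2}n$, where $n=N^2$.

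EXAMPLE 5.3 (The role of $\varepsilon$). Let $K=\{g\in\mathbb R^3:g(1)\le g(2)\le g(3)\}$ and $w=(1,M,1)$. For $|t|\le1/M$ let $f_t=(1+t,0,-1+t)$. Then $d(f_t)=1$, and the constant $t$ is the only best approximation. Since $\|f_t-f_0\|=|t|$, every selection of best approximations has Lipschitz constant at least $M$. So Theorem 3.1 has no analogue for $\varepsilon=0$.

This also shows that the constant $2$ in [18, Proposition 5.1], which comes from [18, Theorem 3.3], cannot hold for all weights. The proof of that theorem uses $w(s)$ where $w(t)$ is required, a step which is correct for constant $w$.

Now take $M=1/(2\varepsilon)$. Any $\varepsilon$-selection satisfies $|Tf_t(2)-t|\le\varepsilon$. Comparing $t=2\varepsilon$ with $t=-2\varepsilon$ shows that its Lipschitz constant is at least $1/(4\varepsilon)$. Thus the power of $\varepsilon$ in (1.2) is correct.

EXAMPLE 5.4 (The role of convexity). On the points $s_0,\dots,s_N,t_1,\dots,t_N$, consider the nonconvex cone $K$ defined by

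$$g(s_j)\le\max\{g(s_{j-1}),g(t_j)\},\qquad1\le j\le N.$$

These inequalities have the form studied in [18], and the treewidth is $2$. Let $w(s_j)=2^j$ and $w(t_j)=8N2^j$. We claim that every retraction onto $K$ has Lipschitz constant $L\ge3N/8$.

We may suppose that $L\le N$. Let $f(s_j)=-2^{-j}$, $h(s_j)=0$, and $f(t_j)=h(t_j)=-2^{-j}$. Then $f,h\in K$ and $\|f-h\|=1$. The retraction maps the segment from $f$ to $h$ to a path $g_\theta$ in $K$, $0\le\theta\le1$, with Lipschitz constant $L$. Along this path, $g_\theta(t_j)\le-\frac782^{-j}$.

Let $\theta_j$ be the first time at which $g_\theta(s_j)=-\frac342^{-j}$. For $j\ge1$, the constraint forces $g_{\theta_j}(s_{j-1})\ge-\frac382^{-(j-1)}$. Hence $\theta_{j-1}<\theta_j$ and $L(\theta_j-\theta_{j-1})\ge3/8$. Summing over $j$ proves the claim.

## 6. EXTENSIONS

The convex cones of [18] may have large treewidth, but they are closed under maxima. We now combine the two sources of stability.

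Given a convex system, let $U\subset S$ be a set such that $C_A$ is closed under pointwise maxima whenever $A$ meets $U$. Put $S'=S\setminus U$. Define a graph $G'$ on $S'$ by joining two points if, in the graph of the system, they are adjacent or are connected by a path whose interior lies in $U$.

THEOREM 6.1 (Elimination of constraints closed under maxima). *Suppose that $G'$ has treewidth at most $k$. For every weight and every $0<\varepsilon\le1$, there is an $\varepsilon$-selection with Lipschitz constant at most*

$$C\varepsilon^{-1}\Big(1+\sqrt{(k+1)\log2n}\,\log(1+|S'|)\Big).$$

*Proof.* We modify the proof of Proposition 3.1. Take $D=\lceil\log_2(1+|S'|)\rceil$, and define $\Gamma$ with this $D$.

For a node $V$, choose a nonempty $Z_V\subset V\cap S'$ by applying the separator property to $V\cap S'$ in $G'$. Components of $V\setminus Z_V$ are still taken in the graph of the system. Those meeting $S'$ are the children of $V$, and the others are called *blocks*. If $S'$ is empty, then $S$ is the only block. The points of $S'$ in a child are connected in $G'$, so their number is at most half that in the parent. Hence there are at most $D$ generations of nodes. Property (3.3) holds for nodes and blocks, and Steps 2–4 define and control $\xi$ on $S'$.

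For a block $V$, $x\in\mathbb R^{\hat V}$, and $y\in\mathbb R^V$, put

$$F(y)=\max\Big\{\max_{s\in V}|y(s)-f(s)|,\ M\max_{A\cap V\ne\emptyset}\rho_A(x,y)\Big\},\qquad\mu(f,x)=\min F.$$

The function $F$ is convex. Its sublevel sets are compact and closed under maxima. So $\{F\le\mu+\tau\}$ has a greatest element $\bar y(f,x)$. We set $\xi|_V=\bar y(f,\xi|_{\hat V})$.

Let $R$ be the quantity $R_W$ for the parent $W$ of the block, or $0$ if there is no parent. As in (3.5)–(3.7), $\mu(f,\xi|_{\hat V})\le d(f)+\tau+R$. Therefore

$$F(\xi|_V)\le d(f)+2\tau+R.\tag{6.1}$$

This gives (3.1) and (3.10), with $3\tau$ in place of $2\tau$.

Let $F'$, $\mu'$, $\bar y'$ correspond to other data, and suppose that $|F-F'|\le\delta$. Then $F'(\bar y)\le\mu'+\tau+2\delta$. Let $z$ minimize $F'$. Moving $\bar y$ a fraction $2\delta/(\tau+2\delta)$ of the way to $z$ brings it into $\{F'\le\mu'+\tau\}$. Moreover,

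$$\|\bar y-z\|\le F'(\bar y)+F'(z)\le2\mu'+\tau+2\delta.$$

It follows that $\bar y'\ge\bar y-(2+4\mu'/\tau)\delta$. By symmetry,

$$\|\bar y-\bar y'\|\le\big(2+4(\mu+\delta)/\tau\big)\delta.\tag{6.2}$$

In particular, $\bar y$ is continuous in $(f,x)$.

Let $s\in V$ and $\delta=\|f-h\|\le\tau$. To compare $\mathbf E\xi^f(s)$ with $\mathbf E\xi^h(s)$, first replace $\bar y(f,\xi^f|_{\hat V})$ by $\bar y(h,\xi^f|_{\hat V})$. By (6.2) and (3.8), the mean changes by at most $C(1+d(f)/\tau)\delta$.

Next replace $\xi^f|_{\hat V}$ by $\xi^h|_{\hat V}$, using Lemma 2.3 with $\psi(x)=\bar y(h,x)(s)-h(s)$. Since

$$|\psi(x)|\le\mu(h,x)+\tau\le\mu(f,x)+2\tau,$$

both square roots in that lemma are at most $d(f)+5\tau$. Altogether,

$$\|T^Mf-T^Mh\|\le C(1+\Gamma)\big(1+d(f)/\tau\big)\delta.$$

Let $M\to\infty$ as in Step 5. Then repeat the proof of Theorem 3.1 with $\tau_j=\varepsilon2^j/3$. ∎

When $U=S$, the constant is $C/\varepsilon$, and the argument is essentially the one used by Lindenstrauss [12] for hyperspaces of convex sets. This case gives a bound independent of the weight for the convex cones of [18, Section 3] on finite sets, including the sub-additive functions. If arbitrary further convex constraints are imposed on a set of $m$ points, take that set as $S'$. Theorem 6.1 then gives the constant $C\varepsilon^{-1}\big(1+\sqrt{m\log2n}\,\log(1+m)\big)$, however large the treewidth of the whole system may be.

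## REFERENCES

1. Y. Benyamini and J. Lindenstrauss, "Geometric Nonlinear Functional Analysis," Vol. 1, Amer. Math. Soc., Providence, RI, 2000.
2. F. Deutsch, W. Li, and S.-H. Park, Characterizations of continuous and Lipschitz continuous metric selections in normed linear spaces, *J. Approx. Theory* **58** (1989), 297–314.
3. S. J. Dilworth, D. Kutzarova, and M. I. Ostrovskii, Lipschitz-free spaces on finite metric spaces, *Canad. J. Math.* **72** (2020), 774–804.
4. C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, Differential privacy under continual observation, *in* "Proc. 42nd ACM Symposium on Theory of Computing," pp. 715–724, 2010.
5. U. Feige, M. Hajiaghayi, and J. R. Lee, Improved approximation algorithms for minimum weight vertex separators, *SIAM J. Comput.* **38** (2008), 629–657.
6. M. Finzel and W. Li, Uniform Lipschitz continuity of best $l_p$-approximations by polyhedral sets, *J. Math. Anal. Appl.* **228** (1998), 112–118.
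7. T. Gima, S. Kumabe, and Y. Yoshida, Courcelle's theorem for Lipschitz continuity, *in* "Proc. European Symposium on Algorithms," 2025.
8. S. Gopi, Y. T. Lee, and D. Liu, Private convex optimization via exponential mechanism, *in* "Proc. 35th Conference on Learning Theory," 2022.
9. M. I. Kadec and M. G. Snobar, Certain functionals on the Minkowski compactum, *Mat. Zametki* **10** (1971), 453–457.
10. A. T. Kalai and S. Vempala, Simulated annealing for convex optimization, *Math. Oper. Res.* **31** (2006), 253–266.
11. T. M. Lebair and J. Shen, A two stage $k$-monotone B-spline regression estimator: Uniform Lipschitz property and optimal convergence rate, *Electron. J. Statist.* **12** (2018), 1388–1428.
12. J. Lindenstrauss, On nonlinear projections in Banach spaces, *Michigan Math. J.* **11** (1964), 263–287.
13. F. McSherry and K. Talwar, Mechanism design via differential privacy, *in* "Proc. 48th IEEE Symposium on Foundations of Computer Science," pp. 94–103, 2007.
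14. M. Pavón, Injective convex polyhedra, arXiv:1410.7306.
15. A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34** (1973), 335–343.
16. N. Robertson and P. D. Seymour, Graph minors. II. Algorithmic aspects of tree-width, *J. Algorithms* **7** (1986), 309–322.
17. I. G. Tsar'kov, Continuous $\varepsilon$-selection, *Sb. Math.* **207** (2016), 267–285.
18. V. A. Ubhaya, Duality and Lipschitzian selections in best approximation from nonconvex cones, *J. Approx. Theory* **64** (1991), 315–342.
19. D. Marx, Can you beat treewidth?, *Theory Comput.* **6** (2010), 85–112.

*Correction to the abstract and introduction.* The lower bound (1.3), and with it the assertion that (1.2) is optimal to within a factor $O(\sqrt{\log n})$, is proved for $2\le k<n$ only, although both are stated there for $1\le k<n$. The upper bound (1.2) holds for $1\le k<n$.
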